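\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Convergence and divergence of the $\star$-Lanczos approximation for Hermitian non-autonomous linear ODEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove an a priori error bound for $n$ steps of the $\star$-Lanczos algorithm, with equal starting vectors, applied to a linear ODE with an analytic Hermitian coefficient matrix. Suppose that the Chebyshev bases of the frozen-time Krylov subspaces are well conditioned. Then, on time intervals of length of order $n^{-2}$, the error is at most a constant times the best polynomial approximation error for the exponential. For the bilinear form computed by the algorithm, this order is sharp. In a diagonal model of Bloch oscillations with $N\ge 2n$ sites, we locate the threshold asymptotically and show that, at every fixed $t>0$, the error equals $\exp((c+o(1))n^3t)$ with $c>0$, although no breakdown occurs.
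\end{abstract}

\noindent\textbf{Key words.} Non-autonomous linear ODEs, $\star$-Lanczos algorithm, error analysis, Pad\'e approximation

\smallskip
\noindent\textbf{AMS subject classifications.} 65L05, 65F60, 41A21, 46F10

\section{Introduction}
The $\star$-product turns a non-autonomous linear ODE into a linear system over an algebra of distributions \cite{GLTJ,Ry}. The $\star$-Lanczos algorithm of Giscard and Pozza \cite{GP23,GP21} projects this system onto Krylov-like subspaces, and so replaces a large ODE by a small tridiagonal problem. A discretized version is studied in \cite{CPRV}.

Let $\tilde A(t)\in\mathbb C^{N\times N}$ be Hermitian and analytic, and let $\tilde v$ be a unit vector. We consider the problem
\begin{equation}\label{eq:ode}
 \tilde u'(t)=z\tilde A(t)\tilde u(t),\qquad \tilde u(0)=\tilde v,\qquad t\in\mathcal I=[0,b],
\end{equation}
with $z=1$ or $z=-\mathrm i$, and the bilinear form $\tilde y(t)=\tilde v^H\tilde u(t)$.

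For constant $\tilde A$, the error of the usual Lanczos method is controlled by the best polynomial approximation of the exponential, of degree $n-1$ for $\tilde u$ and of degree $2n-1$ for $\tilde y$ \cite{GM,HL,Sa}. With the aim of extending this analysis, Pozza \cite{Po24} bounded the error of the best $\star$-polynomial by the same scalar quantity, under a commutation assumption. This leaves open whether the $\star$-Lanczos algorithm achieves such accuracy. Barring breakdown, it is exact after $N$ steps. For $n<N$, the only bound we know of \cite[Section~3.1]{GP23} involves the size of the computed tridiagonal coefficients, which has to be assumed moderate. The later bounds in \cite{PZ} concern a Legendre discretization of autonomous problems, and the time-dependent Lanczos process of \cite{TdC} is a different algorithm.

In this work, we show that the answer depends on the length of the interval. The classical bounds hold up to a constant, without any commutation assumption, when $b$ is at most of order $1/(\kappa_nn^2)$. Here $\kappa_n$ is a condition number of the usual Krylov subspaces of $\tilde A(t)$ at frozen times. On longer intervals, the algorithm can fail completely. We exhibit a diagonal problem of size $N\ge2n$ with $\kappa_n\le\sqrt2$ for which the bound for $\tilde y$ ceases to hold at a time asymptotic to a constant times $n^{-2}$, and the error tends to infinity at every fixed positive time. For the same problem, the best $\star$-polynomials converge super-exponentially by \cite{Po24}. The cause is a spurious pole, a familiar obstacle in Pad\'e approximation \cite{BGM}, which here lies at distance of order $n^3$ in the right half of the Laplace plane.

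Section~\ref{sec:basics} recalls the algorithm and states the results. Section~\ref{sec:bases} constructs stable bases of the $\star$-Krylov subspaces, and Section~\ref{sec:moments} analyzes the $\star$-moments of the diagonal problem. The proofs are completed in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\section{Basics and main results}\label{sec:basics}
Let $\Theta$ be the Heaviside function and $\delta$ the Dirac delta, both evaluated at $t-s$. The distributions $\tilde f_{-1}(t,s)\Theta+\sum_{j=0}^k\tilde f_j(t)\delta^{(j)}$ with analytic coefficients form an algebra $\mathcal A(\mathcal I)$ under
\[
 (f_1\star f_2)(t,s)=\int_{\mathcal I}f_1(t,\tau)f_2(\tau,s)\,\mathrm d\tau ;
\]
see \cite{Po24,Ry}. From now on, products, powers and inverses of distributions are meant in the $\star$-sense, and we omit the symbol $\star$. We identify a function $\tilde f(t)$ with $\tilde f(t)\delta$, and write $\partial=\delta'=\Theta^{-1}$.

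Let $\mathcal A_0$ be the set of matrices, of any size, of the form $Z=Z_\delta(t)\delta+Z_\Theta(t,s)\Theta$. Such a $Z$ acts on functions as a multiplication operator plus a Volterra operator. It is invertible in $\mathcal A_0$ if $Z_\delta(t)$ is invertible for all $t\in\mathcal I$. With $DZ:=\partial Z-Z\partial=Z_\delta'\delta+((\partial_t+\partial_s)Z_\Theta)\Theta$, we have
\begin{equation}\label{eq:comm}
 \Theta Z\partial=Z-\Theta\,DZ,\qquad \partial Z\Theta=Z+(DZ)\Theta .
\end{equation}
Set $A=\tilde A\Theta$, and let $R=(I-zA)^{-1}$ be the $\star$-resolvent. Then $\tilde u(t)=(\Theta R\tilde v)(t,0)$ \cite{GLTJ}.

The $\star$-Lanczos algorithm \cite{GP23}, started from $v_0=w_0=\tilde v$ and $v_{-1}=w_{-1}=0$, computes
\begin{align*}
 \alpha_{j-1}&=w_{j-1}^HzAv_{j-1}, & w_j^H&=w_{j-1}^HzA-\alpha_{j-1}w_{j-1}^H-\beta_{j-1}w_{j-2}^H,\\
 \beta_j&=w_j^HzAv_{j-1}, & v_j\beta_j&=zAv_{j-1}-v_{j-1}\alpha_{j-1}-v_{j-2}.
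\end{align*}
It performs $n$ steps without breakdown if $\beta_1,\dots,\beta_{n-1}$ are invertible in $\mathcal A(\mathcal I)$. In this case $V_n=[v_0,\dots,v_{n-1}]$ and $W_n=[w_0,\dots,w_{n-1}]$ satisfy $W_n^HV_n=I$, and $H_n=W_n^HzAV_n$ is tridiagonal. The approximations are
\[
 \tilde u_n(t)=\big(\Theta V_n(I-H_n)^{-1}e_1\big)(t,0),\qquad \tilde y_n(t)=\tilde v^H\tilde u_n(t).
\]
The function $\tilde y_n$ is the continued fraction approximation of \cite{GP23}. It matches the $\star$-moments $\tilde v^HA^k\tilde v$ for $k<2n$.

We compare the errors with
\[
 E_m(t):=\min_{q\in\mathcal P_m}\ \max_{-t\le x\le t}|e^x-q(x)|,
\]
where $\mathcal P_m$ denotes the polynomials of degree at most $m$. For $m\ge1$,
\begin{equation}\label{eq:E}
 \frac{(t/2)^m}{m!}\le E_{m-1}(t)\le 2e^t\,\frac{(t/2)^m}{m!}.
\end{equation}
The upper bound follows from Chebyshev interpolation. The lower bound holds because the $m$th Chebyshev coefficient of $e^{tx}$ is at least $2(t/2)^m/m!$ and at most $2E_{m-1}(t)$.

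\begin{assumption}\label{ass}
Let $\omega>0$, $M\ge1$ and $\Omega=\{t\in\mathbb C:\operatorname{dist}(t,\mathcal I)\le1/\omega\}$. The matrix $\tilde A$ and two scalar functions $\tilde c,\tilde d$ are holomorphic near $\Omega$, with $\|\tilde A\|,|\tilde c|,|1/\tilde d|\le M$ on $\Omega$. For real $t\in\Omega$, the matrix $\tilde A(t)$ is Hermitian, $\tilde c(t)$ is real, $\tilde d(t)>0$, and
\[
 \operatorname{spec}\tilde A(t)\subset[\tilde c(t)-\tilde d(t),\,\tilde c(t)+\tilde d(t)]\subset[-1,1].
\]
\end{assumption}

After rescaling time, every analytic Hermitian problem satisfies this assumption with $\tilde c=0$ and $\tilde d=1$. Other choices of $\tilde c,\tilde d$ allow one to follow a moving spectrum. Let $T_k$ and $U_k$ be the Chebyshev polynomials of the first and second kind, and set
\[
 \tilde B(t,s)=\frac{\tilde A(t)-\tilde c(s)I}{\tilde d(s)},\qquad
 \tilde K(t)=\big[T_0(\tilde B(t,t))\tilde v,\dots,T_{n-1}(\tilde B(t,t))\tilde v\big].
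\]
Let $s_+$ be the maximum of $\|\tilde K(t)\|$ over $\Omega\cap\mathbb R$, and let $s_-$ be the minimum of its $n$th singular value over $\mathcal I$. We define $\kappa_n:=s_+/s_-$. This number is finite exactly when the usual Lanczos algorithm for $\tilde A(t),\tilde v$ performs $n$ steps for every fixed $t\in\mathcal I$.

\begin{theorem}[A priori bound]\label{thm:upper}
Let Assumption~\ref{ass} hold and let $\kappa_n<\infty$. Then the $\star$-Lanczos algorithm performs $n$ steps without breakdown. There is a constant $C$, depending only on $M$, such that for every $g\ge g_n:=3+C\omega\kappa_nn^3$ and $t\in\mathcal I$,
\begin{equation}\label{eq:upper}
 |\tilde y(t)-\tilde y_n(t)|\le \frac{Ce^{(g+1)t}}{\sqrt n\,(2g)^{2n}},\qquad
 \|\tilde u-\tilde u_n\|_{L_2(\mathcal I)}\le\frac{Ce^{(g+1)b}}{\sqrt g\,(2g)^{n}}.
\end{equation}
Moreover, if $b\le n/g_n$, then
\begin{equation}\label{eq:best}
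 \max_{\mathcal I}|\tilde y-\tilde y_n|\le Ce^bE_{2n-1}(b),\qquad
 \|\tilde u-\tilde u_n\|_{L_2(\mathcal I)}\le C\sqrt b\,e^bE_{n-1}(b).
\end{equation}
\end{theorem}

For a constant matrix, $\omega$ can be taken arbitrarily small, and the condition on $b$ reduces to $n>3b$. To see that the term $\omega n^3$ is needed otherwise, consider
\begin{equation}\label{eq:bloch}
 \tilde A(t)=\operatorname{diag}\big(\cos(\omega t+2\pi j/N)\big)_{j=1}^N,\qquad \tilde v=N^{-1/2}(1,\dots,1)^T .
\end{equation}
For $z=-\mathrm i$, this is the Fourier transform of a particle that starts at one site of a ring and moves in a constant electric field, the standard model of Bloch oscillations; see, e.g., \cite{DK}. Assumption~\ref{ass} holds for every $b$, with $M=2$, $\tilde c=0$ and $\tilde d=1$. If $N\ge2n$, then $\tilde K^H\tilde K=\operatorname{diag}(1,\frac12,\dots,\frac12)$, so that $\kappa_n\le\sqrt2$.

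\begin{theorem}[Threshold and divergence]\label{thm:bloch}
Consider \eqref{eq:bloch} with $N\ge2n$, and fix $\omega>0$ and $z\in\{1,-\mathrm i\}$. There are an absolute constant $\sigma\in(0.1,0.15)$ and real numbers $p_n=(\sigma+o(1))\omega n^3$ with the following property. Set $t_n=2/(\sigma\omega n^2)$ and fix $0<\epsilon<1$. As $n\to\infty$, uniformly in $N$ and $t$,
\begin{align}
 \tilde y_n(t)-\tilde y(t)&=O\big(E_{2n-1}(t)\big), && 0<t\le(1-\epsilon)t_n,\label{eq:before}\\
 \tilde y_n(t)-\tilde y(t)&=\frac{12+o(1)}{n}\Big(\frac z{2p_n}\Big)^{2n}e^{p_nt}, && t\ge(1+\epsilon)t_n.\label{eq:after}
\end{align}
In particular, $|\tilde y_n(t)-\tilde y(t)|/E_{2n-1}(t)$ grows exponentially in $n$ at $t=(1+\epsilon)t_n$, and for every fixed $t>0$,
\[
 \|\tilde u_n(t)-\tilde u(t)\|\ge|\tilde y_n(t)-\tilde y(t)|=\exp\big((\sigma+o(1))\,\omega n^3t\big).
\]
\end{theorem}

\begin{remark}
By \eqref{eq:after}, the error reaches $1$ at a time $(3+o(1))t_n\log n$. The proof also shows that $\tilde y_n$ is the same for all $N\ge2n$. Hence the functions $\tilde y_n$ form a single divergent sequence, that of the infinite chain, whose exact solution for $z=-\mathrm i$ is the Bessel function $J_0(\frac2\omega\sin\frac{\omega t}2)$.
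\end{remark}

The linear dependence of $g_n$ on $\kappa_n$ cannot be improved either.

\begin{proposition}\label{prop:kappa}
There is a family of real symmetric $4\times4$ problems, indexed by $0<\varepsilon\le\frac12$, that satisfy Assumption~\ref{ass} with $\omega=3$, $M=2$, $\tilde c=0$, $\tilde d=1$, and have $\kappa_3\asymp1/\varepsilon$. For every fixed $t>0$, their errors satisfy $\log|\tilde y_3(t)-\tilde y(t)|\sim t/\varepsilon$ as $\varepsilon\to0$.
\end{proposition}

The first step is to exclude breakdowns. The following fact is essentially \cite[Theorem~2.1]{GP21}; we include a short proof.

\begin{lemma}\label{lem:break}
If $\kappa_n<\infty$, then $\beta_1,\dots,\beta_{n-1}$ are invertible in $\mathcal A(\mathcal I)$.
\end{lemma}
\begin{proof}
For $Z\in\mathcal A_0$ and $m\in\mathbb Z$, say that $Z\partial^m$ has order $m$ and leading coefficient $Z_\delta$. By \eqref{eq:comm}, orders add and leading coefficients multiply. By induction, $\alpha_j,\beta_j,v_j,w_j^H$ have orders $-1,-2,j,-j$, and their leading coefficients at time $t$ are the outputs of the same recurrences for the constant matrix $z\tilde A(t)$. Since $\tilde K(t)$ has rank $n$, the leading coefficient of $\beta_j$ vanishes nowhere for $j<n$. Thus $\beta_j$ is invertible, and the induction continues.
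\end{proof}

\section{Chebyshev bases of the $\star$-Krylov subspaces}\label{sec:bases}
In this section, the assumptions of Theorem~\ref{thm:upper} hold, and $C$ denotes constants depending only on $M$. As in the method of modified moments \cite{Ga}, we work with Chebyshev bases in place of the computed ones. Define two linear maps on $\mathcal A_0$ by
\[
 \mathcal XZ=(AZ\partial-Z\tilde c)\,\tilde d^{-1},\qquad
 \mathcal YZ=\tilde d^{-1}(\partial ZA-\tilde cZ),
\]
and set $X_k=T_k(\mathcal X)\tilde v$ and $Y_k=T_k(\mathcal Y)\tilde v^H$. Let $\mathbf X$ have columns $X_0,\dots,X_{n-1}$, and let $\mathbf Y$ have rows $Y_0,\dots,Y_{n-1}$. By \eqref{eq:comm}, $\mathbf X_\delta=\tilde K$ and $\mathbf Y_\delta=\tilde K^H$. Therefore
\[
 \Pi:=\mathbf X\big(\mathbf Y(I-zA)\mathbf X\big)^{-1}\mathbf Y
\]
is a well-defined element of $\mathcal A_0$. We also need the scalar distributions
\[
 P=T_n\big((z^{-1}\partial-\tilde c)\tilde d^{-1}\big),\qquad Q=T_n\big(\tilde d^{-1}(z^{-1}\partial-\tilde c)\big).
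\]
They are invertible because their leading coefficients do not vanish.

\begin{lemma}\label{lem:error}
The errors are given by
\begin{align*}
 \tilde u(t)-\tilde u_n(t)&=\big(\Theta(R-\Pi)X_nP^{-1}\big)(t,0),\\
 \tilde y(t)-\tilde y_n(t)&=\big(\Theta Q^{-1}Y_n(R-\Pi)X_nP^{-1}\big)(t,0).
\end{align*}
\end{lemma}
\begin{proof}
For a scalar distribution $a$,
\begin{equation}\label{eq:action}
 \mathcal X(A^i\tilde va)=A^{i+1}\tilde v\,a\,\partial\,\tilde d^{-1}-A^i\tilde v\,a\,\tilde c\,\tilde d^{-1}.
\end{equation}
Hence $X_k=\sum_{i\le k}A^i\tilde va_{ik}$ with $a_{kk}$ invertible. The vectors $v_k$ have the same form, so $\mathbf X$ and $V_n$ differ by an invertible triangular right factor. Likewise, $\mathbf Y$ and $W_n^H$ differ by an invertible left factor. It follows that $\Pi=V_n(I-H_n)^{-1}W_n^H$ and $\tilde u_n(t)=(\Theta\Pi\tilde v)(t,0)$.

If each $A^i\tilde v$ in \eqref{eq:action} is replaced by $z^{-i}$, the map $\mathcal X$ becomes right multiplication by $(z^{-1}\partial-\tilde c)\tilde d^{-1}$. Thus $\sum_iz^{-i}a_{in}=P$, and
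\[
 \tilde vP-X_n=\sum_{i\le n}(z^{-i}I-A^i)\tilde va_{in}=(I-zA)\mathbf X\xi
\]
for some column $\xi$ of distributions. Since $(R-\Pi)(I-zA)\mathbf X=0$, we get $(R-\Pi)\tilde v=(R-\Pi)X_nP^{-1}$. In the same way, $\mathbf Y(I-zA)(R-\Pi)=0$ gives $\tilde v^H(R-\Pi)=Q^{-1}Y_n(R-\Pi)$.
\end{proof}

For $\gamma>0$, let $\|f\|_\gamma=\|e^{-\gamma t}f\|_{L_2(\mathcal I)}$, and let $\|Z\|_\gamma$ be the induced operator norm of $Z\in\mathcal A_0$. Note that $\|\Theta\|_\gamma\le1/\gamma$ and $\|A\|_\gamma\le1/\gamma$.

\begin{lemma}\label{lem:kernel}
Let $g>0$ and $\gamma=g+1$. For a scalar $Z\in\mathcal A_0$ and a column $Z\in\mathcal A_0$, respectively,
\[
 |(\Theta Q^{-1}ZP^{-1})(t,0)|\le\frac{2e^{\gamma t}\|Z\|_\gamma}{\sqrt n\,(2g)^{2n}},\qquad
 \|(\Theta ZP^{-1})(\cdot,0)\|_{L_2}\le\frac{2e^{\gamma b}\|Z\|_\gamma}{\sqrt g\,(2g)^n}.
\]
\end{lemma}
\begin{proof}
Write $T_n(x)=2^{n-1}\prod_j(x-x_j)$ with $x_j\in[-1,1]$. The inverse of $(z^{-1}\partial-\tilde c)\tilde d^{-1}-x_j$ is
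\[
 z\,\tilde d(t)\exp\Big(z\int_s^t(\tilde c+x_j\tilde d)\Big)\Theta ,
\]
whose modulus is at most $e^{t-s}$. For the factors of $Q$, replace $\tilde d(t)$ by $\tilde d(s)$. With $\phi_m(x)=e^xx^m/m!$, it follows that
\[
 |P^{-1}(t,s)|\le2^{1-n}\phi_{n-1}(t-s),\qquad |(\Theta Q^{-1})(t,s)|\le2^{1-n}\phi_n(t-s).
\]
By the Cauchy--Schwarz inequality, the first quantity in the statement is at most $4^{1-n}e^{\gamma t}\|\phi_n\|_\gamma\|Z\|_\gamma\|\phi_{n-1}\|_\gamma$. The second is at most $2^{1-n}e^{\gamma b}\gamma^{-1}\|Z\|_\gamma\|\phi_{n-1}\|_\gamma$. We conclude with
\[
 \|\phi_m\|_\gamma^2\le\binom{2m}m(2g)^{-2m-1}\le\frac{g^{-2m-1}}{2\sqrt{m+1}}.\qedhere
\]
\end{proof}

The next lemma is the source of the exponent $3$. Differentiation in time costs a factor $n$, and propagation through the Chebyshev recurrence costs a factor $n^2$.

\begin{lemma}\label{lem:bases}
Let $\gamma\ge4M^2\omega n^2$ and $\theta=\omega n^3/\gamma$. Then
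\[
 \|\mathbf X-\tilde K\|_\gamma,\ \|\mathbf Y-\tilde K^H\|_\gamma\le Cs_+(e^{C\theta}-1),\qquad
 \|X_n\|_\gamma,\ \|Y_n\|_\gamma\le Ce^{C\theta}.
\]
\end{lemma}
\begin{proof}
We use a scale of analytic norms, as in the abstract Cauchy--Kowalewski theorem \cite{Ni}. All coefficients below are holomorphic on the convex sets $\Omega$ and $\Omega^2$. Let $\eta=1/(2\omega n)$. For $0\le\rho\le\eta$ and $\mu>0$, set
\[
 |Z|_{\mu,\rho}=\sup\|Z_\delta(t+\tau)\|+\int_0^be^{-\mu x}\sup_{t-s=x}\|Z_\Theta(t+\tau,s+\tau)\|\,\mathrm dx,
\]
where the suprema run over $t,s\in\mathcal I$ and complex $|\tau|\le\rho$. This norm is submultiplicative, and $|\Theta|_{\mu,\rho}\le1/\mu$. Young's inequality gives $\|Z\|_\mu\le|Z|_{\mu,0}$.

By \eqref{eq:comm}, $\mathcal X=\mathcal B+\mathcal E$. Here $\mathcal B$ multiplies $Z(t,s)$ pointwise from the left by $\tilde B(t,s)$, and $\mathcal EZ=-\tilde A\Theta(DZ)\tilde d^{-1}$. Since $D$ is differentiation in $\tau$, Cauchy's estimate gives
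\begin{equation}\label{eq:Ebound}
 |\mathcal EZ|_{\mu,\rho'}\le\frac{M^2}{\mu(\rho-\rho')}\,|Z|_{\mu,\rho},\qquad 0\le\rho'<\rho .
\end{equation}

We will use the following fact twice. Let $F$ be a holomorphic matrix function on $|\tau|\le1/(2\omega)$. Suppose that $\|F\|\le C^n$ on the disc and $\|F\|\le a$ on its real diameter, with $a,C\ge1$. In each half-disc, the harmonic measure of the semicircle at $\tau$ is at most $\frac4\pi\arctan(2\omega|\tau|)$. The two-constants theorem \cite{Ra}, applied to $\log\|F\|$, therefore gives
\begin{equation}\label{eq:two}
 \|F(\tau)\|\le C^2a\qquad\text{for }|\tau|\le\eta .
\end{equation}
On $\Omega^2$ we have $\|\tilde B\|\le2M^2$, so $\|T_k(\tilde B)\|$ and $\|U_k(\tilde B)\|$ are at most $(4M^2+1)^k$. Since $s_+\ge1$, a first application of \eqref{eq:two} yields
\begin{equation}\label{eq:start}
 |\tilde K|_{\mu,\eta}\le Cs_+,\qquad |T_k(\mathcal B)\tilde v|_{\mu,\eta}\le C\quad(k\le n).
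\end{equation}

Next, let $t,s$ be real and within $1/(2\omega)$ of $\mathcal I$, where $\|\tilde A'\|\le2M\omega$. Then $\tilde B(t,s)$ is Hermitian, with norm at most $1+\nu|t-s|$ for $\nu=2M^2\omega$. The polynomial $U_{j-1}$ is a sum of $j$ polynomials $T_k$ with $k<j$, and $T_k(1+x)\le e^{k^2x}$ for $x\ge0$. Hence $\|U_{j-1}(\tilde B(t,s))\|\le je^{\nu j^2|t-s|}$. Applying \eqref{eq:two} to $U_{j-1}(\tilde B(t+\tau,s+\tau))$, we obtain
\begin{equation}\label{eq:Ubound}
 |U_{j-1}(\mathcal B)Z|_{\mu+\nu j^2,\rho}\le Cj\,|Z|_{\mu,\rho},\qquad 1\le j\le n .
\end{equation}

Variation of constants in $X_{k+1}=2(\mathcal B+\mathcal E)X_k-X_{k-1}$ gives
\[
 X_k=T_k(\mathcal B)\tilde v+2\sum_{j=1}^{k-1}U_{j-1}(\mathcal B)\mathcal EX_{k-j}+U_{k-1}(\mathcal B)\mathcal EX_0,\qquad k\ge1 .
\]
Both $\mathcal B$ and $\mathcal E$ act column by column. Iterating this identity, we find
\[
 \mathbf X-\tilde K=\sum_{r=1}^n\ \sum_{j_1+\dots+j_r\le n}U_{j_1-1}(\mathcal B)\mathcal E\cdots U_{j_r-1}(\mathcal B)\mathcal E\,\big(\tilde KS_{j_1,\dots,j_r}\big),
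\]
where $j_i\ge1$ and $S_{j_1,\dots,j_r}$ is a constant weighted shift of norm at most $2^r$.

To bound one term, start from \eqref{eq:start} with $(\mu,\rho)=(\gamma/2,\eta)$. Apply \eqref{eq:Ebound} and \eqref{eq:Ubound} alternately, lowering $\rho$ by $\eta/r$ at each use of \eqref{eq:Ebound}. The weight $\mu$ increases in total by at most $\nu n^2\le\gamma/2$. So the term has $\gamma$-norm at most $Cs_+(C\omega nr/\gamma)^rj_1\cdots j_r$. Since
\[
 \sum_{j_1+\dots+j_r\le n}j_1\cdots j_r=\binom{n+r}{2r}\le\frac{(2n)^{2r}}{r!\,r^r},
\]
the total is at most $Cs_+\sum_{r\ge1}(C\theta)^r/r!$. The same expansion for the single column $X_n$, with the second bound in \eqref{eq:start}, gives $\|X_n\|_\gamma\le Ce^{C\theta}$.

Finally, $\mathcal Y$ is the sum of pointwise right multiplication by $\tilde B(s,t)$ and the map $Z\mapsto\tilde d^{-1}(D(Z\tilde A))\Theta$. These satisfy \eqref{eq:Ubound} and \eqref{eq:Ebound}. The rows $\tilde v^HT_k(\tilde B(t,t))$ are holomorphic and form $\tilde K^H$ for real $t$, so the same argument applies to $\mathbf Y$ and $Y_n$.
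\end{proof}

\section{The $\star$-moments of Bloch oscillations}\label{sec:moments}
We now consider \eqref{eq:bloch} with $N\ge2n$. Distributions that depend only on $t-s$ multiply by convolution, so we can use their Laplace transforms, with variable $p$.

A scalar function $\tilde f$ satisfies $\Theta(\tilde f\Theta)^k=\frac1{k!}(\int_s^t\tilde f)^k\Theta$ \cite[Section~2]{Po24}. Hence, for $t\ge s$,
\[
 (\Theta\tilde v^HA^k\tilde v)(t,s)=\psi_k(t-s)\,\frac1N\sum_{j=1}^N\cos^k\Big(\omega\frac{t+s}2+\frac{2\pi j}N\Big),
\]
where $\psi_k(x)=\frac1{k!}(\frac2\omega\sin\frac{\omega x}2)^k$. For $k<N$, the average equals $0$ if $k$ is odd and $4^{-j}\binom{2j}j$ if $k=2j$. Moreover, $\psi_{2j}''+j^2\omega^2\psi_{2j}=\psi_{2j-2}$ with zero initial data. Therefore, for $k<2n$, the moment $\tilde v^HA^k\tilde v$ has transform $p^{-k}L(x^k)$. Here $L$ is the linear functional on polynomials given by
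\begin{equation}\label{eq:L}
 L(x^{2j+1})=0,\qquad L(x^{2j})=4^{-j}\binom{2j}j\prod_{i=1}^j\Big(1+\frac{i^2\zeta}{n^6}\Big)^{-1},\qquad \zeta:=\frac{\omega^2n^6}{p^2}.
\end{equation}

Let $\hat T_0=1$ and $\hat T_j=\sqrt2\,T_j$ for $j\ge1$. With $\Lambda=\{0\le j<n:\ j\equiv n \bmod 2\}$, define
\[
 \Gamma=\big[L\big((1-z^2x^2/p^2)\hat T_j\hat T_k\big)\big]_{j,k\in\Lambda},\qquad
 \mathbf b=\big[L(\hat T_j\hat T_n)\big]_{j\in\Lambda},
\]
and $\Phi_n(\zeta)=\frac12\mathbf b^T\Gamma^{-1}\mathbf b$. The entries of $\Gamma$ and $\mathbf b$ are rational in $\zeta$ and holomorphic for $|\zeta|<n^4$.

\begin{lemma}\label{lem:transform}
The distribution $\Theta Q^{-1}Y_n\Pi X_nP^{-1}$ depends only on $t-s$, and its transform is $\Phi_n(\zeta)/(p\,T_n(p/z)^2)$.
\end{lemma}
\begin{proof}
Here $P=Q=T_n(\partial/z)$, $\mathcal X^i\tilde v=A^i\tilde v\partial^i$ and $\mathcal Y^i\tilde v^H=\partial^i\tilde v^HA^i$. Thus $Y_jX_k$ and $Y_jAX_k$ have transforms $L(T_jT_k)$ and $p^{-1}L(xT_jT_k)$, provided that only moments of order less than $2n$ occur. This is the case in
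\[
 Y_n\Pi X_n=(Y_n\mathbf X)\big(\mathbf Y(I-zA)\mathbf X\big)^{-1}(\mathbf YX_n).
\]
For large $|p|$, the transform of $Y_n\Pi X_n$ is therefore $L(T_n\varphi)$, where $\varphi\in\mathcal P_{n-1}$ is the unique solution of
\begin{equation}\label{eq:gal}
 L\big((1-zx/p)\varphi\chi\big)=L(T_n\chi)\qquad\text{for all }\chi\in\mathcal P_{n-1}.
\end{equation}
Let $\varphi_0=2^{-1/2}\sum_{j\in\Lambda}(\Gamma^{-1}\mathbf b)_j\hat T_j$, which has degree at most $n-2$. Then $\varphi=(1+zx/p)\varphi_0$ solves \eqref{eq:gal}. Indeed, for $\chi$ with the parity of $n$ this is the definition of $\varphi_0$, and for the opposite parity both sides vanish. By parity again, $L(T_n\varphi)=L(T_n\varphi_0)=\Phi_n$.
\end{proof}

To find the limit of $\Phi_n$, we introduce the entire function
\[
 f_\zeta(x)=\sum_{r\ge1}\frac{(-\zeta)^rx^{6r-1}}{3^r\,r!\,(3r-1)!}.
\]

\begin{lemma}\label{lem:limit}
As $n\to\infty$, we have $nL(T_{2k})-f_\zeta(k/n)\to0$, uniformly for $1\le k\le n$ and for $\zeta$ in bounded sets.
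\end{lemma}
\begin{proof}
The product in \eqref{eq:L} equals $\sum_{r\ge0}(-\zeta/n^6)^rh_r(j)$, where $h_0=1$ and
\[
 h_r(j)=\sum_{1\le i_1\le\dots\le i_r\le j}i_1^2\cdots i_r^2 .
\]
For $r\ge1$ we have $h_r(0)=0$ and $h_r(j)-h_r(j-1)=j^2h_{r-1}(j)$. So $h_r$ is a polynomial of degree $3r$ with leading coefficient $1/(3^rr!)$. Its Newton expansion $h_r(j)=\sum_{m=1}^{3r}a_{r,m}\binom jm$ satisfies
\[
 a_{r,3r}=\frac{(3r)!}{3^rr!},\qquad |a_{r,m}|\le2^mh_r(m)\le2^m\binom{m+r-1}rm^{2r}\le2^{7r}m^{2r}.
\]
The coefficient of $x^{2j}$ in $T_{2k}$, multiplied by $4^{-j}\binom{2j}j$, is $(-1)^{k-j}\binom kj\binom{k+j-1}{k-1}$. These numbers sum to zero, being a $k$th difference of a polynomial of degree $k-1$. For $m\ge1$, the identity $\binom kj\binom jm=\binom km\binom{k-m}{j-m}$ and a $(k-m)$th difference give
\[
 \sum_{j=0}^k(-1)^{k-j}\binom kj\binom{k+j-1}{k-1}\binom jm=\binom km\binom{k+m-1}{m-1}.
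\]
Consequently, $nL(T_{2k})=\sum_{r\ge1}(-\zeta)^rn^{1-6r}\ell_r(k)$, with
\[
 \ell_r(k)=\sum_{m=1}^{3r}a_{r,m}\,\frac{k\prod_{i=1}^{m-1}(k^2-i^2)}{m!\,(m-1)!}.
\]
The polynomial $\ell_r$ has degree $6r-1$ and leading coefficient $1/(3^rr!(3r-1)!)$. This proves the convergence of each term, uniformly in $k$.

It remains to bound the tail. Only $m\le k\le n$ contribute, so
\[
 n^{1-6r}|\ell_r(k)|\le C^r\max_{m\le\min(3r,n)}\frac{m^{2r}n^{2m-6r}}{m!^2}.
\]
For $m\le r$, the fraction is at most $n^{-2r}$. For $m>r$, use $n^{2m-6r}\le m^{2m-6r}$ and $m^m\le e^mm!$ to bound it by $e^{6r}r^{-4r}$. Thus $n^{1-6r}|\ell_r(k)|\le(C/r_0^2)^r$ whenever $n,r\ge r_0$, and the tail is uniformly small for large $r_0$.
\end{proof}

Consider on $L_2(0,1)$ the integral operator with kernel
\[
 \mathsf k_\zeta(\xi,\xi')=\frac12f_\zeta\Big(\frac{\xi+\xi'}2\Big)+\frac12f_\zeta\Big(\frac{|\xi-\xi'|}2\Big),
\]
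and its Fredholm determinant
\begin{equation}\label{eq:fred}
 F(\zeta)=\sum_{m\ge0}\frac1{m!}\int_{[0,1]^m}\det[\mathsf k_\zeta(\xi_i,\xi_j)]_{i,j=1}^m\,\mathrm d\xi .
\end{equation}
The function $F$ is entire, and it vanishes exactly when $I+\mathsf k_\zeta$ is singular; see, e.g., \cite{Bo}.

\begin{lemma}\label{lem:zero}
The function $F$ has exactly one zero $\zeta_*$ in $|\zeta|\le100$. This zero is simple and lies in $(50,100)$.
\end{lemma}
\begin{proof}
Write $\mathsf k_\zeta=-\frac\zeta{384}\mathsf s+\mathsf r_\zeta$, where $\mathsf s(\xi,\xi')=(\xi+\xi')^5+|\xi-\xi'|^5$. Using $|\xi^2-\xi'^2|\le\max(\xi,\xi')^2$ for the cross term, the Hilbert--Schmidt norm satisfies
\[
 \|\mathsf s\|_{\rm HS}^2\le\frac{4094}{132}+\frac2{132}+\frac13<31.37 .
\]
The Rayleigh quotient of $\mathsf s$ at the function $\xi^2$ is at least
\[
 5\sum_{i=0}^5\binom5i\frac1{(i+3)(8-i)}=\frac{155}{28}>5.53 .
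\]
So the symmetric operator $\mathsf s$ has one simple eigenvalue in $(5.53,5.61)$, and its other eigenvalues have modulus less than $0.9$.

We have $\sum_{r\ge2}100^r/(3^rr!(3r-1)!)<4.8$. Hence, for $|\zeta|\le100$,
\[
 |\mathsf r_\zeta(\xi,\xi')|\le\frac{2.4}{2^{11}}\big((\xi+\xi')^{11}+|\xi-\xi'|^{11}\big),\qquad
 \|\mathsf r_\zeta\|_{\rm HS}\le\frac{2.4}{2^{11}}\cdot\frac{2^{12}+\sqrt2}{\sqrt{552}}<0.21 .
\]
Suppose that $|\zeta|=100$ or $\zeta\in[-100,50]$. By the eigenvalue bounds, the spectrum of the normal operator $I-\frac\zeta{384}\mathsf s$ is at distance more than $1/4$ from $0$. Therefore $I-\frac\zeta{384}\mathsf s+\vartheta\mathsf r_\zeta$ is invertible for all $\vartheta\in[0,1]$.

By the argument principle, the number of zeros of its Fredholm determinant in $|\zeta|<100$ does not depend on $\vartheta$. For $\vartheta=0$ this number is one. The unique zero of $F$ is real because $F(\bar\zeta)=\overline{F(\zeta)}$, and we have just excluded $[-100,50]$.
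\end{proof}

\begin{lemma}\label{lem:pole}
For large $n$, the function $n\Phi_n$ has exactly one pole $\zeta_n$ in $|\zeta|\le100$. The pole is simple and real, $\zeta_n\to\zeta_*$, and its residue tends to $-6\zeta_*$. Outside any fixed neighborhood of $\zeta_*$, the functions $n\Phi_n$ are uniformly bounded in this disc for large $n$.
\end{lemma}
\begin{proof}
Recall that $2T_jT_k=T_{j+k}+T_{|j-k|}$, and note that $z^2/p^2=O(n^{-6})$ for bounded $\zeta$. For nonzero $j,k\in\Lambda$, Lemma~\ref{lem:limit} gives, uniformly,
\[
 \Gamma_{jk}=\delta_{jk}+\frac2n\Big(\mathsf k_\zeta\Big(\frac jn,\frac kn\Big)+o(1)\Big),\qquad
 \mathbf b_j=\frac2n\Big(\mathsf k_\zeta\Big(\frac jn,1\Big)+o(1)\Big).
\]
The entries of $\Gamma-I$ and $\mathbf b$ with an index $0$ are $O(1/n)$.

Expand $\det\Gamma$ in the principal minors of $\Gamma-I$. The points $j/n$, $j\in\Lambda$, have spacing $2/n$. So the sum of the minors of size $m$ is, up to $o(1)$, a Riemann sum for the $m$th term of \eqref{eq:fred}. By Hadamard's inequality, this sum is at most $C^mm^{m/2}/m!$. Thus $\det\Gamma\to F$ locally uniformly. The same expansion for a bordered matrix gives
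\begin{align*}
 \big(\mathsf k_\zeta(1,1)-n\Phi_n\big)\det\Gamma
 &=\frac n2\det\begin{bmatrix}\frac2n\mathsf k_\zeta(1,1)&\mathbf b^T\\ \mathbf b&\Gamma\end{bmatrix}\\
 &\longrightarrow\sum_{m\ge0}\frac1{m!}\int_{[0,1]^m}\det[\mathsf k_\zeta(\xi_i,\xi_j)]_{i,j=0}^m\,\mathrm d\xi,\qquad \xi_0=1 .
\end{align*}
The last series is the derivative at $a=1$ of \eqref{eq:fred} with $[0,1]$ replaced by $[0,a]$, a standard identity (cf.\ \cite{TW}) that follows by termwise differentiation. Since $a\,\mathsf k_\zeta(a\xi,a\xi')=\mathsf k_{a^6\zeta}(\xi,\xi')$, the determinant on $[0,a]$ equals $F(a^6\zeta)$. Hence, locally uniformly,
\[
 n\Phi_n\det\Gamma\longrightarrow\mathsf k_\zeta(1,1)F(\zeta)-6\zeta F'(\zeta).
\]
The claims now follow from Lemma~\ref{lem:zero} and Hurwitz's theorem. The zero $\zeta_n$ of $\det\Gamma$ is real because it is unique and $z^2$ is real.
\end{proof}

\section{The $\star$-Lanczos approximation of the $\star$-resolvent}\label{sec:proofs}

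\subsection{Proof of Theorem~\ref{thm:upper}}
Breakdowns are excluded by Lemma~\ref{lem:break}. Let $\gamma=g+1$, so that $\|A\|_\gamma\le1/4$ and $\|R\|_\gamma\le4/3$. If the constant in $g_n$ is large enough, Lemma~\ref{lem:bases} gives
\[
 \|\mathbf X-\tilde K\|_\gamma,\ \|\mathbf Y-\tilde K^H\|_\gamma\le s_-/8,\qquad \|X_n\|_\gamma,\ \|Y_n\|_\gamma\le C .
\]
Let $\tilde G=(\tilde K^H\tilde K)^{-1/2}$. Then $\mathbf X\tilde G$ and $\tilde G\mathbf Y$ are within $1/8$ of the isometry $\tilde K\tilde G$ and of its adjoint, respectively. Therefore
\[
 \|\tilde G\mathbf Y(I-zA)\mathbf X\tilde G-I\|_\gamma\le\frac{17}{64}+\frac14\cdot\frac{81}{64}=\frac{149}{256}.
\]
Replacing $\mathbf X,\mathbf Y$ by $\mathbf X\tilde G,\tilde G\mathbf Y$ does not change $\Pi$. So $\|\Pi\|_\gamma\le\frac{81}{64}\cdot\frac{256}{107}$, and $\|R-\Pi\|_\gamma<5$. Lemmas~\ref{lem:error} and~\ref{lem:kernel} now give \eqref{eq:upper}.

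If $b\le n/g_n$, we may take $g=2n/b$ in the first bound and $g=n/b$ in the second. Stirling's formula and \eqref{eq:E} then give \eqref{eq:best}. \qed

\subsection{Proof of Theorem~\ref{thm:bloch}}
Set $\sigma=\zeta_*^{-1/2}\in(0.1,0.15)$ and $p_n=\omega n^3\zeta_n^{-1/2}$. Let $g\ge\omega n^3/10$ be such that $g/(\omega n^3)$ stays at a fixed positive distance from $\sigma$. By Lemmas~\ref{lem:error} and~\ref{lem:transform},
\[
 \tilde y_n(t)-\tilde y(t)=\sum_{\text{poles}}\operatorname{Res}_p\frac{e^{pt}\Phi_n(\zeta)}{p\,T_n(p/z)^2}-\big(\Theta Q^{-1}Y_nRX_nP^{-1}\big)(t,0).
\]
For large $n$, Lemma~\ref{lem:bases} applies with $\gamma=g+1$ and $\theta\le10$. By Lemma~\ref{lem:kernel}, the last term is $O(n^{-1/2}(2g)^{-2n}e^{(g+1)t})$, uniformly in $N$ and $t$.

For $|p|\ge g$ we have $|\zeta|\le100$ and $T_n(p/z)^2=\frac14(2p/z)^{2n}(1+o(1))$. The residues inside $|p|=g$ add up to an integral over this circle, which is $O(n^{-1}(2g)^{-2n}e^{gt})$ by Lemma~\ref{lem:pole}. The only possible poles outside are $\pm p_n$. Since $\mathrm d\zeta/\mathrm dp=-2\zeta/p$, the residue of $\Phi_n/p$ at each of them is $(3+o(1))/n$. Altogether,
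\begin{equation}\label{eq:expansion}
 \tilde y_n(t)-\tilde y(t)=\frac{12+o(1)}n\Big(\frac z{2p_n}\Big)^{2n}(e^{p_nt}+e^{-p_nt})+O\Big(\frac{e^{(g+1)t}}{\sqrt n\,(2g)^{2n}}\Big),
\end{equation}
where the first term is present only if $g<p_n$.

For $t\le(1-\epsilon)t_n$, take $g=2n/t\ge\sigma\omega n^3/(1-\epsilon)$. The first term is absent, and \eqref{eq:E} gives \eqref{eq:before}.

For $t\ge(1+\epsilon)t_n$, take $g=\sigma'\omega n^3$ with $\max(0.1,\sigma/(1+\epsilon))<\sigma'<\sigma$. Using $\log(p_n/g)\le(p_n-g)/g$, the ratio of the remainder to the first term in \eqref{eq:expansion} is at most
\[
 C\sqrt n\,\exp\big(t-(p_n-g)(t-2n/g)\big).
\]
Here $2n/g\le t\sigma/(\sigma'(1+\epsilon))$, and $\sigma/(\sigma'(1+\epsilon))<1$. So the exponent is at most $-cn^3t\le-c'n$, with $c,c'>0$ independent of $n$ and $t$. Since also $p_nt\to\infty$, we obtain \eqref{eq:after}.

Finally, \eqref{eq:after} and \eqref{eq:E} give
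\[
 \frac{|\tilde y_n(t)-\tilde y(t)|}{E_{2n-1}(t)}\ge\frac{e^{-t}}n\Big(\frac{e^{x-1}}x\Big)^{2n},\qquad x=\frac{p_nt}{2n},
\]
for large $n$. At $t=(1+\epsilon)t_n$ we have $x\to1+\epsilon$, so the ratio grows exponentially. For fixed $t$, \eqref{eq:after} gives $\log|\tilde y_n(t)-\tilde y(t)|=p_nt-6n\log n+O(n)$. \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}
Take $\tilde v=e_1$ and $\tilde A(t)=e^{tS}A_0e^{-tS}$, where
\[
 S=e_2e_4^T-e_4e_2^T,\qquad
 A_0=\begin{bmatrix}0&\frac12&0&0\\ \frac12&0&\varepsilon&0\\ 0&\varepsilon&0&0\\ 0&0&0&1\end{bmatrix}.
\]
Since $\|\tilde A(t)\|\le e^{2|\operatorname{Im}t|}$, Assumption~\ref{ass} holds with the stated constants. Moreover, $\tilde K(t)=e^{tS}[e_1,\frac12e_2,\varepsilon e_3-\frac12e_1]$, so $\kappa_3\asymp1/\varepsilon$.

Because $Se_1=0$, the $\star$-moments depend only on $t-s$, and the transform of $\tilde y$ is
\[
 \hat y=e_1^T(pI+S-zA_0)^{-1}e_1=\frac\Delta{p\Delta-z^2/4},\qquad \Delta=p-\frac{z^2\varepsilon^2}p+\frac1{p-z}.
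\]
Regard $z$ as a variable. The transform $\hat y_3$ of $\tilde y_3$ is rational in $z$ of type $[2/3]$. By moment matching, it agrees with $\hat y$ up to $O(z^6)$, and these two properties determine it. With $q=\varepsilon p$, a direct computation gives
\[
 \Delta_3:=p+\frac1p+\frac z{p^2}-\frac{z^2(q^2-1)^2}{p^3(q^2-1+z/p)}=\Delta-\frac{z^4\varepsilon^2}{p^2(p-z)(q^2-1+z/p)}.
\]
The function $\Delta_3/(p\Delta_3-z^2/4)$ has type $[2/3]$ and differs from $\hat y$ by
\[
 \frac{z^2(\Delta-\Delta_3)}{4(p\Delta-z^2/4)(p\Delta_3-z^2/4)}=O(z^6),
\]
so it equals $\hat y_3$. For $|z|=1$ and $|q|\ge\frac12$, it follows that
\[
 \hat y_3-\hat y=\frac{z^6\varepsilon^2\,(1+O(\varepsilon))}{4p^7\,(q^2-1+O(\varepsilon))},
\]
where the $O(\varepsilon)$ terms are holomorphic in $q$. By Rouch\'e's theorem, this region contains exactly two poles, $p=\pm1/\varepsilon+O(1)$. Both are simple, with residue $(1+o(1))z^6\varepsilon^8/8$. The circle $|q|=\frac12$ contributes $O(\varepsilon^8e^{t/(2\varepsilon)})$ to the inverse transform. The pole near $1/\varepsilon$ therefore dominates. \qed

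\section{Conclusion}\label{sec:conc}
For analytic Hermitian problems with $\kappa_n<\infty$, the $\star$-Lanczos algorithm inherits the classical Lanczos bounds on intervals of length up to $n/(3+C\omega\kappa_nn^3)$. On a fixed interval, accurate $\star$-polynomial approximations and the absence of breakdowns do not imply convergence, even in exact arithmetic and for commuting matrices. The number of steps and the length of the interval should therefore be chosen together.

We have shown separately that the factors $n^3$ and $\kappa_n$ are needed, but not that their product is attained by one family of problems. It also remains open which other problems have the growth law of Theorem~\ref{thm:bloch}, and how the spurious pole affects the discretized algorithm of \cite{CPRV}.

\end{document}
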